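\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ve}{\varepsilon}
\let\hat\widehat
\let\tilde\widetilde

\title{A short proof of the convergence rate for precision matrix estimation\\ in the Kronecker sum covariance model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Kronecker sum covariance model, a Gaussian data matrix is the sum of a signal with dependent columns and a noise with dependent rows. Park, Shedden and Zhou (2017) estimate the precision matrix of the signal by nodewise regression with a corrected Lasso, and bound the error in the operator norm. We give a short, self-contained proof of their bound, with a better dependence on the condition number. The only concentration inequality used is the scalar Bernstein inequality. Random sampling replaces nets and sparse eigenvalues, and one optimality condition controls both the regression coefficients and the residual variances. The original theorem also prints a relative error bound with $\sqrt d$ in place of the sparsity $d$. We show that this form is false and prove the form with $d$.
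\end{abstract}

\section{Introduction}

Data arranged as a matrix, with trials along one axis and time along the other, are often dependent in both directions. An economical description treats such a matrix as a signal that is correlated in time, plus a noise that is correlated across trials. \citet{PSZ17}, henceforth PSZ, used this description to study hawkmoth flight. Their main theorem says how accurately the precision matrix of the signal can be estimated from one data matrix. Its proof rests on the errors-in-variables theory of \citet{RZ17} and \citet{LW12}. Our purpose is to prove it directly.

\subsection{Models and methods}

Let $A\in\R^{m\times m}$ and $B\in\R^{n\times n}$ be positive definite, with $m\ge2$. The observation is
\begin{equation}\label{eq:model}
X=Z_1A^{1/2}+B^{1/2}Z_2,
\end{equation}
where $Z_1,Z_2$ are independent $n\times m$ matrices of independent $\N(0,1)$ entries. Thus $\operatorname{vec}(X)$ has covariance $A\otimes I_n+I_m\otimes B$. The target is $\Theta=A^{-1}$.

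The proof has three steps.
\begin{enumerate}
\item The estimator depends only on $X^TX$. We may therefore rotate $B$ to diagonal form, which makes the rows of $X$ independent. Signal, noise and cross terms never have to be separated.
\item Every vector of unit $\ell_1$ norm is the expectation of an average of $k$ random signed basis vectors. By taking expectations, a bound for a \emph{bilinear} form on the finite set of such averages extends to all of $\R^m$.
\item The first-order condition of the corrected Lasso is tested at two points. At the true coefficient vector it bounds the regression error. At zero it keeps the estimated residual variance away from zero.
\end{enumerate}

\subsection{Contributions}

We prove the theorem of PSZ (Theorem~\ref{thm:main}) from one deterministic lemma and one probabilistic lemma, without importing any result from the papers above. The argument gives a finite-sample bound (Theorem~\ref{thm:explicit}) in which the condition number $\kappa$ of $A$ may grow and the factor $\kappa^2$ of PSZ is reduced to $\sqrt\kappa$. The printed statement needs one correction and leaves some conventions implicit. Remarks~\ref{rem:typo} and~\ref{rem:conv} list these, and we show by example that each is necessary.

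Section~\ref{sec:graph} defines the estimator and reviews earlier work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. All proofs are in the supplementary materials.

\medskip
\noindent{\bf Notation.}
For a matrix $M$, we write $\norm{M}_2$, $\norm{M}_F$, $\norm{M}_1$ and $\norm{M}_{\max}$ for the operator norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. For $M\succ0$, put $\norm{x}_M=(x^TMx)^{1/2}$. The standard basis of $\R^m$ is $e_1,\dots,e_m$. We abbreviate
\begin{gather*}
\mu=\lambda_{\min}(A),\qquad \kappa=\norm{A}_2/\mu,\qquad a_{\max}=\max_iA_{ii},\qquad \tau=\tr(B)/n,\qquad r=\sqrt{(\log m)/n},\\
D=\norm{B}_2^{1/2}+a_{\max}^{1/2},\qquad \tau_+=\sqrt\tau+2\big(\norm{A}_2^{1/2}+\norm{B}_2^{1/2}\big)/\sqrt m .
\end{gather*}
PSZ write $D_0'$ for $D$ and $\tau_B^{+/2}$ for $\tau_+$. As in their paper, a constant is a number that does not depend on $n$, $m$ or the sparsity. Further symbols are collected in Table~\ref{tab:symbols}.

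\section{Nodewise regression in the additive Gaussian model}
\label{sec:graph}

The model is made identifiable by a normalization.
\begin{enumerate}
\item[(A1)] $\tr(A)=m$.
\end{enumerate}
The quantities $\tau$ and $A$ are then estimated by
\[
\hat\tau=\Big(\frac{\norm{X}_F^2}{mn}-1\Big)_+,\qquad \hat\Gamma=\frac1nX^TX-\hat\tau I_m .
\]
The matrix $\hat\Gamma$ may be indefinite.

Regress the $i$th signal coordinate on the others. Let $\sigma_i^2$ be the residual variance, and let $\beta^i\in\R^m$ be the coefficient vector, with a zero inserted at position $i$. Then
\begin{equation}\label{eq:pop}
v^i:=e_i-\beta^i=\sigma_i^2\,\Theta e_i,\qquad
\mu\big(1+\norm{\beta^i}_2^2\big)\le\norm{v^i}_A^2=\sigma_i^2\le a_{\max}.
\end{equation}
The estimator of PSZ imitates the first identity.

\medskip
\noindent\textbf{Algorithm 1: Input $\hat\Gamma$, a radius $b_1$ and penalties $\lambda^{(1)},\dots,\lambda^{(m)}$.}

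\noindent\textbf{(1)} For each $i$, let $\hat\beta^i$ be any solution of
\begin{equation}\label{eq:lasso}
\min\Big\{\tfrac12(e_i-z)^T\hat\Gamma(e_i-z)+\lambda^{(i)}\norm{z}_1\;:\;z\in\R^m,\ z_i=0,\ \norm{z}_1\le b_1\Big\}.
\end{equation}
\textbf{(2)} Put $\hat v^i=e_i-\hat\beta^i$ and $\hat\sigma_i^2=e_i^T\hat\Gamma\hat v^i$. Let $\tilde\Theta$ have columns $\hat v^i/\hat\sigma_i^2$.

\noindent\textbf{(3)} Let $\hat\Theta$ be any symmetric matrix nearest to $\tilde\Theta$ in $\norm{\cdot}_1$.

\medskip
The objective in \eqref{eq:lasso} is that of PSZ plus the constant $\hat\Gamma_{ii}/2$. We store each regression as a column, so that the norm in step (3) sums along the regression vectors, as it does in \citet{LW12} and \citet{Zhou20}.

\subsection{Related work}

Nodewise regression is due to \citet{MB06}, the symmetrization step to \citet{Yuan10}, and the version for corrupted data to \citet{LW12}. The proof of PSZ combines Corollary~5 of \citet{LW12} with the restricted eigenvalue and regression theorems of \citet{RZ17}. That route bounds the signal, noise and cross terms separately, applies nets to sparse vectors, and then passes from sparse vectors to general ones. It also needs an entrywise bound on $\hat\Gamma-A$. Much of it is valid for subgaussian data, whereas our rotation uses the normality assumed in the theorem. \citet{Zhou20} follows a similar plan for data with missing values. A later preprint \citep{ZPS25} treats a subgaussian form of \eqref{eq:model}; we have not been able to consult its proofs.

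Each of our ingredients has a precedent. The sampling argument is Maurey's empirical method \citep{Pisier81}. \citet{RZ13} and \citet[Lemma~5.1]{Oliveira13} use it to deduce restricted eigenvalue bounds from bounds on all sparse vectors, and Oliveira's lemma is the closest to our step. We apply it with two independent samples, so that only a finite set has to be controlled. For identically distributed Gaussian rows, a related lower bound follows from Gaussian comparison theorems \citep{RWY10}.

Testing at the true coefficient vector is the standard Lasso argument \citep{BRT09}, in the first-order form of \citet{LW15}. Testing at zero gives a one-sided, constrained version of an identity for nodewise residual variances in \citet{GBRD14}.

\section{Theoretical properties}
\label{sec:theory}

The remaining assumptions are those of PSZ; see Remark~\ref{rem:conv} for the logarithm in (A4).
\begin{enumerate}
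\item[(A2)] $0<\mu\le1$.
\item[(A3)] $\kappa=O(\sqrt{n/\log m})$ and $\tau=O(\norm{A}_2)$.
\item[(A4)] $\displaystyle\frac{\norm{B}_F^2}{\norm{B}_2^2}=\Omega(\log m)$ and $\displaystyle\frac{\tr(B)}{\norm{B}_2}=\Omega\Big(\frac{n}{\log m}\log\Big(e+\frac{m\log m}{n}\Big)\Big)$.
\end{enumerate}
In both theorems, each column of $\Theta$ has at most $d$ nonzero entries and, for some $0<\phi<1$,
\begin{equation}\label{eq:radius}
b_1=b_0\sqrt d,\qquad \phi b_0^2\le\norm{\beta^i}_2^2\le b_0^2\quad\text{for all }i.
\end{equation}

\begin{theorem}[PSZ, Theorem 1]\label{thm:main}
Assume (A1)--(A4) and \eqref{eq:radius}, with $\phi$ fixed, $\kappa$ bounded and $d=O(n/\log m)$. There is a constant $C_0$ such that, if $n\ge C_0\log m$ and
\begin{equation}\label{eq:psi}
\lambda^{(i)}\ge\psi_i\sqrt{\frac{\log m}{n}},\qquad \psi_i=C_0D\big(\tau_+\norm{\beta^i}_2+\sigma_i\big),
\end{equation}
for all $i$, then
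\begin{equation}\label{eq:main}
\norm{\hat\Theta-\Theta}_2=O_P\Big(\frac{d\kappa^2}{\mu^2}\max_i\lambda^{(i)}\Big).
\end{equation}
If also $\norm{B}_2=O(\norm{A}_2)$ and $\lambda^{(i)}\asymp\psi_ir$ for all $i$, then
\begin{equation}\label{eq:rel}
\frac{\norm{\hat\Theta-\Theta}_2}{\norm{\Theta}_2}=O_P\Big(\frac{\kappa^4}{\mu}\,d\sqrt{\frac{\log m}{n}}\Big).
\end{equation}
\end{theorem}

We deduce this from a statement in which no spectral quantity needs to be bounded. Put
\[
R=\frac{\tr(B)}{\norm{B}_2},\qquad \varpi=a_{\max}+\tau,\qquad \ve=\frac{\mu}{\mu+\tau},\qquad
\eta_i=D\big(\tau_+\norm{\beta^i}_2+\sigma_i+\sqrt\tau\big)r.
\]

\begin{theorem}\label{thm:explicit}
For each $c>0$ there is $C_1\ge1$, depending only on $c$, with the following property. Assume (A1), \eqref{eq:radius} and
\begin{gather}
R\ge c\max\big\{\log m,\ r^{-2}\log(e+mr^2/\ve^2)\big\},\qquad C_1\varpi r\le\mu,\label{eq:size}\\
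\lambda^{(i)}\ge C_1\Big(1+\frac{\varpi r}{\mu}\sqrt{\frac d\phi}\Big)\eta_i\quad\text{for all }i.\label{eq:pen}
\end{gather}
Then, with probability at least $1-6/m^2$,
\[
\norm{\hat\Theta-\Theta}_2\le\norm{\hat\Theta-\Theta}_1\le\frac{136\,d\sqrt\kappa}{\mu^2}\max_i\lambda^{(i)}.
\]
\end{theorem}

\begin{remark}\label{rem:typo}
PSZ print \eqref{eq:rel} with $\sqrt{d\log m/n}$. This appears to be a misprint, since their derivation and their discussion of the simulations both give $d\sqrt{\log m/n}$. The printed form is false (Example~\ref{ex:d}). Linear growth in $d$ is also what the minimax theory for independent observations suggests \citep{CLZ16}.
\end{remark}

\begin{remark}\label{rem:conv}
Theorem~\ref{thm:main} spells out three conventions. We read the hypothesis that the condition number is ``finite'' as saying that it is bounded. We require $n/\log m$ to exceed a constant. We keep the logarithm in (A4) at least one, whereas the printed $\log(m\log m/n)$ makes that condition empty for $n\ge m\log m$. The last two conventions are imposed in Appendix~B of PSZ, on which their proof depends. If any of the three is dropped, \eqref{eq:main} can fail (Examples~\ref{ex:kappa} and~\ref{ex:size}).
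\end{remark}

\begin{remark}\label{rem:growing}
For growing $\kappa$, Theorem~\ref{thm:explicit} should be compared with the quantitative hypotheses in Appendix~B of PSZ. These have the form \eqref{eq:size}, with an unspecified spectral factor $\mathcal V$ in place of $\ve^{-2}$. They also require $d=O\big(\phi\mu^2/(\varpi r)^2\big)$, which bounds the bracket in \eqref{eq:pen}. The remaining difference is the term $\sqrt\tau$ in $\eta_i$. It accounts for the measurement error in the response of each regression, which is left out of the final sum in the proof of their Lemma~2. It can be absorbed into $C_0$ when $\kappa$ is bounded, but not in general (Example~\ref{ex:kappa}).
\end{remark}

\section{Conclusion}
\label{sec:concl}

For Gaussian data, the dependence between trials can be rotated away before the analysis begins. The rate of PSZ then follows from scalar tail bounds, a count of multisets and a first-order condition. Since only that condition is used, the bounds hold for all local minimizers of the nonconvex programs \eqref{eq:lasso}.

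\begin{table}[ht]
\centering
\caption{Symbols used in the proofs}\label{tab:symbols}
\smallskip
\begin{tabular}{ll}
\hline
Symbol & Definition\\
\hline
$\Sigma$, $H$ & $A+\tau I_m$, \quad $A+\norm{B}_2I_m$\\
$G$ & $X^TX/n-\Sigma$\\
$\Delta$ & $\hat\Gamma-A=G+(\tau-\hat\tau)I_m$\\
$\theta$ & $C_1\varpi r^2/\ve$\\
$\norm{x}_*^2$ & $\norm{x}_A^2+\theta\norm{x}_1^2$\\
\hline
\end{tabular}
\end{table}

\section*{Supplementary materials}

Section~\ref{sec:lemmas} states the two lemmas, Section~\ref{sec:thms} derives the theorems from them, and Section~\ref{sec:proofs} proves the lemmas. Section~\ref{sec:examples} contains the examples cited in the remarks and plays no part in the proof.

\appendix

\section{Main lemmas}
\label{sec:lemmas}

Let $\Delta=\hat\Gamma-A$, $\theta=C_1\varpi r^2/\ve$ and $\norm{x}_*^2=\norm{x}_A^2+\theta\norm{x}_1^2$. The data enter only through the inequalities
\begin{gather}
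\abs{x^T\Delta y}\le\tfrac14\norm{x}_*\norm{y}_*\quad\text{for all }x,y\in\R^m,\label{eq:bil}\\
\max_{j\ne i}\abs{e_j^T\Delta v^i}\le\tfrac14\lambda^{(i)},\qquad \abs{e_i^T\Delta v^i}\le\sqrt\kappa\,\lambda^{(i)}\quad\text{for all }i.\label{eq:score}
\end{gather}

\begin{lemma}\label{lem:det}
Suppose that \eqref{eq:bil} and \eqref{eq:score} hold, and that $\norm{\beta^i}_1\le b_1$, $\theta\le\mu$ and $\theta b_1\le\lambda^{(i)}$. Then $\hat\sigma_i^2\ge\mu/4$ and
\[
\norm{(\tilde\Theta-\Theta)e_i}_1\le68\,d\sqrt\kappa\,\lambda^{(i)}/\mu^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:prob}
Assume (A1), \eqref{eq:size} and $\lambda^{(i)}\ge C_1\eta_i$ for all $i$. If $C_1$ is large enough in terms of $c$, then \eqref{eq:bil} and \eqref{eq:score} hold with probability at least $1-6/m^2$.
\end{lemma}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:explicit}}
\label{sec:thms}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
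We check the three numerical conditions of Lemma~\ref{lem:det}. By \eqref{eq:radius}, $\norm{\beta^i}_1\le\sqrt d\,b_0=b_1$. By \eqref{eq:size}, $\theta\le(\mu+\tau)r\le\varpi r\le\mu$. Finally, $\sqrt{\mu+\tau}\le D$ and $\sqrt\mu\,\norm{\beta^i}_2\le\sigma_i$ give $(\mu+\tau)\norm{\beta^i}_2\,r\le\eta_i$, so
\[
\theta b_1\le C_1\frac{\varpi r}{\mu}\sqrt{\frac d\phi}\;(\mu+\tau)\norm{\beta^i}_2\,r\le\lambda^{(i)}.
\]
Thus Lemma~\ref{lem:det} applies to every column on the event of Lemma~\ref{lem:prob}. Since $\Theta$ is symmetric, step (3) of the algorithm gives $\norm{\hat\Theta-\Theta}_1\le2\norm{\tilde\Theta-\Theta}_1$. The theorem follows because $\norm{M}_2\le\norm{M}_1$ for symmetric $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\kappa$ is bounded, (A3) shows that $\varpi/\mu$ and $1/\ve$ are bounded and that $\sqrt\tau=O(\sqrt\mu)=O(\sigma_i)$. Also $R\ge\norm{B}_F^2/\norm{B}_2^2$. Hence (A4) gives the first part of \eqref{eq:size} for some constant $c$. As $r\sqrt{d/\phi}$ is bounded, a large enough $C_0$ gives the second part of \eqref{eq:size} and makes \eqref{eq:psi} imply \eqref{eq:pen}. Theorem~\ref{thm:explicit} now yields \eqref{eq:main}.

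If $\norm{B}_2=O(\norm{A}_2)$, then $D$, $\tau_+$ and $\sigma_i$ are $O(\sqrt{\kappa\mu})$, and $\norm{\beta^i}_2\le\sqrt\kappa$ by \eqref{eq:pop}. Thus $\psi_i=O(\kappa^{3/2}\mu)$. Since $\norm{\Theta}_2=1/\mu$, Theorem~\ref{thm:explicit} bounds the relative error by $O_P(\kappa^2dr)$, which implies \eqref{eq:rel}.
\end{proof}

\section{Proof of the lemmas}
\label{sec:proofs}

\subsection{A preliminary result}

We use Bernstein's inequality in the following form. Let $(\xi_t,\zeta_t)$ be finitely many independent, centered, jointly Gaussian pairs, and put $w_t=(\var\xi_t\,\var\zeta_t)^{1/2}$. For every $L>0$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
\Big|\sum_t(\xi_t\zeta_t-\E\xi_t\zeta_t)\Big|\le4\big(\norm{w}_2\sqrt L+\norm{w}_\infty L\big).
\end{equation}
For completeness, here is the usual proof. By polarization, $\xi_t\zeta_t$ has the law of $w_t\big(p_tg_1^2-(1-p_t)g_2^2\big)$, with $p_t\in[0,1]$ and $g_1,g_2$ independent $\N(0,1)$. We have $\log\E e^{z(g_1^2-1)}\le2z^2$ for $\abs z\le1/4$. So the centered sum has log moment generating function at most $2z^2\norm{w}_2^2$ for $\abs z\le1/(4\norm{w}_\infty)$. Apply Chernoff's bound with $1/\abs z=4\norm{w}_\infty+2\norm{w}_2/\sqrt L$.

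\subsection{Proof of Lemma \ref{lem:det}}

Drop the index $i$ from $\beta,v,\sigma,\lambda$ and the estimates, and put $u=\hat\beta-\beta=v-\hat v$. Moving from $\hat\beta$ towards a feasible point $z$ cannot decrease the objective in \eqref{eq:lasso}. By convexity of the $\ell_1$ norm, this gives
\begin{equation}\label{eq:foc}
(z-\hat\beta)^T\hat\Gamma\hat v\le\lambda\big(\norm{z}_1-\norm{\hat\beta}_1\big).
\end{equation}
From \eqref{eq:bil} we have, for all $x$ and $y$,
\begin{equation}\label{eq:two}
x^T\hat\Gamma x\ge\tfrac34\norm{x}_A^2-\tfrac14\theta\norm{x}_1^2,\qquad \abs{x^T\hat\Gamma y}\le\tfrac54\norm{x}_*\norm{y}_* .
\end{equation}

\emph{Testing at $z=0$.} Here \eqref{eq:foc} reads $\hat\beta^T\hat\Gamma\hat v\ge\lambda\norm{\hat\beta}_1$. Since $e_i=\hat v+\hat\beta$, $\norm{\hat v}_2\ge1$ and $\norm{\hat v}_1^2\le2+2b_1\norm{\hat\beta}_1$,
\[
\hat\sigma^2\ge\hat v^T\hat\Gamma\hat v+\lambda\norm{\hat\beta}_1\ge\tfrac34\mu-\tfrac12\theta+\big(\lambda-\tfrac12\theta b_1\big)\norm{\hat\beta}_1\ge\tfrac14\mu .
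\]

\emph{Testing at $z=\beta$.} Let $S$ be the support of $\beta$. We have $u^TAv=\sigma^2u_i=0$ and $\theta\norm{u}_1\le2\theta b_1\le2\lambda$. So \eqref{eq:two}, \eqref{eq:foc} and \eqref{eq:score} give, in turn,
\[
\tfrac34\norm{u}_A^2-\tfrac12\lambda\norm{u}_1\le u^T\hat\Gamma u\le u^T\Delta v+\lambda\big(\norm{\beta}_1-\norm{\hat\beta}_1\big)\le\tfrac14\lambda\norm{u}_1+\lambda\big(2\norm{u_S}_1-\norm{u}_1\big).
\]
Now $2\lambda\norm{u_S}_1\le2\lambda\sqrt{d/\mu}\,\norm{u}_A\le\tfrac12\norm{u}_A^2+2\lambda^2d/\mu$. Therefore $\norm{u}_A^2+\lambda\norm{u}_1\le8\lambda^2d/\mu$. Using $\theta\norm{u}_1\le2\lambda$ again, we get
\[
\norm{u}_1\le8\lambda d/\mu,\qquad \norm{u}_*\le4\lambda\sqrt{d/\mu}.
\]

\emph{The column error.} Since $\sigma^2=e_i^TAv$ and $\norm{e_i}_*^2\le2\kappa\mu$, we obtain from \eqref{eq:score} and \eqref{eq:two} that
\[
\abs{\hat\sigma^2-\sigma^2}=\abs{e_i^T\Delta v-e_i^T\hat\Gamma u}\le\sqrt\kappa\,\lambda+5\lambda\sqrt{2\kappa d}\le9\lambda\sqrt{\kappa d}.
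\]
Finally, $\hat\sigma^2(\tilde\Theta-\Theta)e_i=(\sigma^2-\hat\sigma^2)\Theta e_i-u$ and $\norm{\Theta e_i}_1\le\sqrt d/\mu$. Hence
\[
\norm{(\tilde\Theta-\Theta)e_i}_1\le\frac4\mu\,(9\sqrt\kappa+8)\frac{\lambda d}{\mu}\le\frac{68\,d\sqrt\kappa\,\lambda}{\mu^2},
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:prob}}

Below, $C$ denotes constants that depend on $c$ but not on $C_1$. Put $\Sigma=A+\tau I_m$, $H=A+\norm{B}_2I_m$ and $G=X^TX/n-\Sigma$, so that $\Delta=G+(\tau-\hat\tau)I_m$. Note that $\ve\Sigma\preceq A$, and that $H\preceq(n/R)\Sigma$ because $n/R=\norm{B}_2/\tau\ge1$.

Multiplying $X$ on the left by an orthogonal matrix leaves $X^TX$ unchanged. We may thus assume that $B=\diag(\nu_1,\dots,\nu_n)$. The rows $X_t$ of $X$ are then independent, with $X_t\sim\N(0,A+\nu_tI_m)$. For fixed $x,y$, apply \eqref{eq:bern} to the pairs $(X_t^Tx,X_t^Ty)$. Here
\[
\norm{w}_2\le\sqrt n\,\norm{x}_H\norm{y}_\Sigma,\qquad \norm{w}_\infty\le\sqrt{n/R}\,\norm{x}_H\norm{y}_\Sigma .
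\]
So for $0<L\le4R/c$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:fixed}
\abs{x^TGy}\le C\sqrt{L/n}\,\norm{x}_H\norm{y}_\Sigma\le C\sqrt{L/R}\,\norm{x}_\Sigma\norm{y}_\Sigma .
\end{equation}
Each of the next three steps discards an event of probability at most $2/m^2$.

\emph{The trace.} In an eigenbasis of $A$, the coordinates of the rows $X_t$ are all independent. Their variances are at most $\norm{H}_2$ and sum to $mn(1+\tau)\le mn\varpi$. Put $h=\norm{H}_2/m$. Applying \eqref{eq:bern} to $\norm{X}_F^2$ with $L=2\log m$ gives
\[
\abs{\hat\tau-\tau}\le\big|\norm{X}_F^2/(mn)-1-\tau\big|\le C\big(r\sqrt{\varpi h}+r^2h\big).
\]
By \eqref{eq:size}, $r\le1$ and $\norm{B}_2=\tau n/R\le(\tau/c)\log m$. Together with $\norm{A}_2\le m$, this shows $h\le C\varpi$. Also $\sqrt h\le\tau_+$ and $\sqrt\varpi\le D$. Therefore
\begin{equation}\label{eq:trace}
\abs{\hat\tau-\tau}\le Cr\sqrt{\varpi h}\le Cr\min\{D\tau_+,\varpi\}.
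\end{equation}

\emph{Proof of \eqref{eq:score}.} Apply \eqref{eq:fixed} to the $m^2$ pairs $(e_j,v^i)$ with $L=4\log m$. Since $\norm{e_j}_H\le D$ and $\norm{v^i}_\Sigma^2=\sigma_i^2+\tau+\tau\norm{\beta^i}_2^2$, we get $\abs{e_j^TGv^i}\le C\eta_i$. By \eqref{eq:trace}, the remaining term $\abs{(\tau-\hat\tau)v^i_j}$ is at most $CrD\tau_+\norm{\beta^i}_2\le C\eta_i$ when $j\ne i$. When $j=i$, it is at most $Cr\varpi\le CrD\sqrt{\kappa(\mu+\tau)}\le C\sqrt\kappa\,\eta_i$. This proves \eqref{eq:score} for large $C_1$.

\emph{Proof of \eqref{eq:bil}.} Let $s=\ve^2/r^2$ and $k=\lceil s/C_1\rceil$. By \eqref{eq:size}, $s\ge C_1^2$, so $k\le2s/C_1$. Let $T$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_m\}$, repetitions allowed. Counting multisets gives $2m\le\abs T\le\binom{2m+k}{k}\le(e+2em/k)^k$. Hence, by \eqref{eq:size},
\[
\log\abs T\le\frac{2\log(15C_1)}{C_1}\,s\log\Big(e+\frac ms\Big)\le\frac{2\log(15C_1)}{c\,C_1}\,\ve^2R .
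\]
Apply \eqref{eq:fixed} to all pairs from $T$, with $L=4\log\abs T$. For large $C_1$ we obtain
\begin{equation}\label{eq:finite}
\abs{x^TGy}\le\frac\ve8\norm{x}_\Sigma\norm{y}_\Sigma\qquad\text{for all }x,y\in T.
\end{equation}

Now fix $X$ such that \eqref{eq:trace} and \eqref{eq:finite} hold. By homogeneity it suffices to prove \eqref{eq:bil} when $\norm{x}_1=\norm{y}_1=1$. Let $U$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(x_j)e_j$ with probability $\abs{x_j}$. Then $U\in T$ and $\E U=x$. Since $\Sigma_{jj}\le\varpi$ for all $j$,
\[
\ve\,\E\norm{U}_\Sigma^2\le\ve\norm{x}_\Sigma^2+\frac{\ve\varpi}{k}\le\norm{x}_A^2+\theta=\norm{x}_*^2 .
\]
Build $V$ from $y$ in the same way, independently of $U$. By \eqref{eq:finite},
\[
\abs{x^TGy}=\abs{\E\,U^TGV}\le\frac\ve8\,\E\norm{U}_\Sigma\;\E\norm{V}_\Sigma\le\frac18\norm{x}_*\norm{y}_* .
\]
For large $C_1$, \eqref{eq:trace} and \eqref{eq:size} give $\abs{\hat\tau-\tau}\le\mu/8$, so $\abs{(\tau-\hat\tau)x^Ty}\le\frac18\norm{x}_*\norm{y}_*$. Adding the two bounds proves \eqref{eq:bil}. \qed

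\section{Examples}
\label{sec:examples}

Let $A_\rho$ be block diagonal, with $d\times d$ blocks that have ones on the diagonal and $\rho$ elsewhere. Its eigenvalues are $1-\rho$ and $1+(d-1)\rho$. Each $\beta^i$ has $d-1$ nonzero entries, all equal to $\rho/(1+(d-2)\rho)$. In the examples, the constant $C_0$ in $\psi_i$ is arbitrary but fixed.

\begin{example}[The factor $d$ in \eqref{eq:rel}]\label{ex:d}
Let $d\to\infty$, and take $m=d^3$, $n=\lceil d^2\log m\rceil$, $A=A_{1/d}$ and $B=I_n$. Take $b_0=\norm{\beta^i}_2=1/(2\sqrt{d-1})$, so that $b_1\le1$. The assumptions of Theorem~\ref{thm:main} hold, and $rd\to1$.

By \eqref{eq:fixed} and \eqref{eq:trace}, $\norm{\hat\Gamma-I_m}_{\max}\le Cr$ with probability tending to one. Choose $\lambda^{(i)}=\max\{\psi_i,2C\}\,r\asymp\psi_ir$. The objective in \eqref{eq:lasso} at a feasible $z\ne0$ then exceeds its value at zero by at least $(\lambda^{(i)}-\frac32Cr)\norm{z}_1>0$. So every $\hat\beta^i$ vanishes, $\hat\Theta$ is diagonal, and $\norm{\hat\Theta-I_m}_2\to0$ in probability. The relative error thus tends to $1/2$, while $\sqrt{d\log m/n}\to0$.
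\end{example}

\begin{example}[Unbounded $\kappa$ with the penalty \eqref{eq:psi}]\label{ex:kappa}
Take $m=d^6$, $A=A_{1/2}$, $B=dI_n$, $b_0=2/\sqrt d$, $\phi=1/8$ and $\lambda^{(i)}=\psi_ir=:\lambda$. Then $\mu=1/2$, $\kappa=d+1$, $\norm{\Theta}_1<4$ and $\psi_i=O(\sqrt d)$. For $n$ large in terms of $d$, every assumption of Theorem~\ref{thm:main} holds except the bound on $\kappa$. The rate in \eqref{eq:main} is $O(d^{7/2}\sqrt{\log d/n})$.

Fix $d$ and let $n\to\infty$. In probability, $\hat\Gamma\to A$, and hence $\hat\beta^i\to\beta^i$ and $\hat\sigma_i^2\to\sigma_i^2\ge1/2$. As $\norm{\beta^i}_1<b_1$, the $\ell_1$ constraint is inactive with probability tending to one. Stationarity then gives $\norm{\hat\Gamma\tilde\Theta-I_m}_{\max}\le3\lambda$. Since $\hat\Gamma^{-1}$ is symmetric,
\[
\norm{\hat\Theta-\hat\Gamma^{-1}}_1\le2\norm{\tilde\Theta-\hat\Gamma^{-1}}_1\le24m\lambda=O\big(m\sqrt{d\log d/n}\big).
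\]

On the other hand, $\hat\Gamma^{-1}-\Theta=-\Theta\Delta\Theta+O_P(1/n)$. For $j>d$, the entry $(\Theta\Delta\Theta)_{j1}$ equals $\langle X\Theta e_j,X\Theta e_1\rangle/n$. These two vectors are independent, with i.i.d.\ centered normal entries of variance at least $d$. By the central limit theorem, for large $n$ each of these $m-d$ entries of $\hat\Gamma^{-1}-\Theta$ is below $d/(4\sqrt n)$ in absolute value with probability at most $1/4$. By Markov's inequality, $\norm{\hat\Gamma^{-1}-\Theta}_1\ge(m-d)d/(8\sqrt n)$ with probability at least $1/2$. So for large $d$ and sufficiently large $n=n(d)$, with probability at least $1/3$,
\[
\norm{\hat\Theta-\Theta}_2\ge m^{-1/2}\norm{\hat\Theta-\Theta}_1\ge\frac{d^4}{10\sqrt n}.
\]
Thus \eqref{eq:main} fails as $d\to\infty$.
\end{example}

\begin{example}[Small sample size or small effective rank]\label{ex:size}
Take $A=I_m$, $d=1$, $b_0=0$ and $\lambda^{(i)}=\psi_ir$, so that $\hat\Theta$ is diagonal with entries $1/\hat\Gamma_{jj}$. Let $m\to\infty$ and $q=\lceil\log m\rceil$. Consider two cases:
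\begin{enumerate}
\item[(i)] $n=q$ and $B=I_n$;
\item[(ii)] $n=m^3$, and $B$ has $q$ eigenvalues equal to $2n/q$ and the rest equal to $1/n$.
\end{enumerate}
Case (i) satisfies every assumption of Theorem~\ref{thm:main} except $n\ge C_0\log m$. Case (ii) satisfies every assumption except the second part of (A4), whose printed form is empty here.

In both cases the rate in \eqref{eq:main} is $O(1)$. By Chebyshev's inequality, $\hat\Gamma_{jj}=2Q_j-1+O_P(m^{-1/2})$ uniformly in $j$, where the $Q_j$ are independent $\chi^2_q/q$ variables. By Stirling's formula, their density within $m^{-1/4}$ of $1/2$ is $m^{-(\log2-1/2)/2+o(1)}$, which exceeds $m^{-1/4}$ for large $m$. So with probability tending to one, some $Q_j$ lies in this interval. Hence $\norm{\hat\Theta}_2\to\infty$ in probability, and \eqref{eq:main} fails.
\end{example}

\end{document}
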